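\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\T}{\mathrm{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{\bf On Accelerated Convergence of the Regularized\\ Barzilai-Borwein Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized Barzilai-Borwein (RBB) method converges R-linearly on strictly convex quadratics. With a constant regularization parameter its worst-case factor is $(\kappa-1)/(\kappa+1)$, the same as for steepest descent, where $\kappa$ is the condition number. We show that adapting the parameter alone improves the order in $\kappa$. For an explicit deterministic rule, the RBB method reduces the gradient norm by a factor $\epsilon$ in $O(\kappa^{2/3}\log(2\kappa/\epsilon))$ iterations, from every starting point and in every dimension. The rule needs no eigenvalue bounds and no additional matrix-vector products, and each of its steps lies between the two classical Barzilai-Borwein steps. For the RBB-like method whose regularization term contains the $m$th power of the Hessian, $m\ge48$, we obtain the exponent $1/2+6/m$, which tends to the optimal value $1/2$.
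\end{abstract}

\section{Introduction}

We study the quadratic problem
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^n} f(\x)=\frac12\x^{\T}A\x-\mathbf{b}^{\T}\x ,
\end{equation}
in which the symmetric matrix $A$ has smallest eigenvalue $\mu>0$, largest eigenvalue $L$ and condition number $\kappa=L/\mu$. With $\g_k=\nabla f(\x_k)$, a gradient method with step sizes $\alpha_k^{-1}$ reads
\begin{equation}\label{eq:iteration}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad\text{so that}\qquad \g_{k+1}=(I-\alpha_k^{-1}A)\g_k .
\end{equation}
Exact line search gives the steepest descent method. Its worst-case convergence factor is $(\kappa-1)/(\kappa+1)$, so each digit of accuracy can cost on the order of $\kappa$ iterations.

Let $\s_{k-1}=\x_k-\x_{k-1}$ and $\y_{k-1}=\g_k-\g_{k-1}$. The two choices of Barzilai and Borwein (BB) \cite{BB} are
\[
\alpha_k^{BB1}=\frac{\s_{k-1}^{\T}\y_{k-1}}{\s_{k-1}^{\T}\s_{k-1}}=\frac{\g_{k-1}^{\T}A\g_{k-1}}{\g_{k-1}^{\T}\g_{k-1}},\qquad
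\alpha_k^{BB2}=\frac{\y_{k-1}^{\T}\y_{k-1}}{\s_{k-1}^{\T}\y_{k-1}}=\frac{\g_{k-1}^{\T}A^2\g_{k-1}}{\g_{k-1}^{\T}A\g_{k-1}} .
\]
Global convergence is due to Raydan \cite{Raydan} and R-linear convergence to Dai and Liao \cite{DaiLiao}. Many later methods switch between these two values or take a value between them \cite{ZGD,DHL,FHK}. One of them is the regularized BB (RBB) method of An and Xu \cite{AnXu}. In the form studied by Xu \cite{Xu}, it uses
\begin{equation}\label{eq:RBB}
\alpha_k=\frac{\s_{k-1}^{\T}\y_{k-1}+\tau_k\,\y_{k-1}^{\T}\y_{k-1}}{\s_{k-1}^{\T}\s_{k-1}+\tau_k\,\s_{k-1}^{\T}\y_{k-1}}\in[\alpha_k^{BB1},\alpha_k^{BB2}],\qquad \tau_k\ge0 .
\end{equation}
The main theorem of \cite{Xu} states that this method converges R-linearly on \eqref{eq:problem}, and the factor appearing in its argument is $1-1/\kappa$. The same paper proposes two adaptive schemes for the regularization parameter $\tau_k$.

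The best available rates are as follows. Li and Sun \cite{LiSun} proved the factor $1-1/\kappa$ for BB1, and Li and Huang \cite{LiHuang} extended it to a broad class of step sizes. Yang and Yuan \cite{YY} recently showed that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$ for BB1, BB2 and every delayed Rayleigh quotient with a fixed positive weight. This includes \eqref{eq:RBB} with constant $\tau_k$. All these factors have the form $1-\Theta(1/\kappa)$.

Faster rates are known when the step sizes are unrestricted. Chebyshev steps \cite{Young}, Leja steps \cite{Reichel} and arcsine-distributed steps \cite{PZ,AP} give the factor $1-\Theta(1/\sqrt\kappa)$ by spreading the $\alpha_k$ over a known or estimated spectral interval. The RBB method cannot follow such a schedule, because the interval in \eqref{eq:RBB} is dictated by the previous gradient and may be arbitrarily short. To our knowledge, no rule confined to that interval has been shown to improve on steepest descent in the worst case. Our results are the following.

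\begin{itemize}
\item We give a rule for $\tau_k\in[0,\infty)$ under which, for an absolute constant $C$ and every starting point,
\[
\|\g_k\|_2\le(2\kappa)^C\exp\Big(-\frac{k}{7\kappa^{2/3}}\Big)\|\g_0\|_2\qquad(k\ge0).
\]
This is our main result, Theorem \ref{thm:main}.
\item Such a bound has to depend on the rule. Over arbitrary sequences $\tau_k\ge0$ the exact worst-case factor is $(\kappa-1)/(\kappa+1)$, and both schemes of \cite{Xu} attain it (Section \ref{sec:special}).
\item For the RBB-like methods of order $m\ge48$ in \cite[Section 3]{Xu}, the same rule with other constants gives the factor $\exp(-\frac14\kappa^{-1/2-6/m})$ (Theorem \ref{thm:m}).
\end{itemize}

The rule keeps an upper bound for the part of the gradient in each spectral band, and aims the next step at a reachable band whose bound is large. This greedy choice is in the spirit of Leja points \cite{Reichel}. The bounds record how long steps revive high-frequency components, an effect studied in idealized models by Zhou, Gu and Yuan \cite{ZGY}. Our Lyapunov function is built from averages of the logarithms of the bounds. Yang and Yuan \cite{YY,YYL} use one such average of the two extreme spectral components, whereas we maximize over a family of averages indexed by all sets of bands.

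Section \ref{sec:analysis} defines the rule, proves the main theorem and treats some special cases. Section \ref{sec:m} deals with the RBB-like methods. Section \ref{sec:parameter} discusses the cost of selecting the parameter and what remains open.

\section{Convergence analysis}\label{sec:analysis}

We first show that the band selected by the rule has a nearly maximal bound. We then prove a scalar inequality for the effect of one step, and combine the two facts in a Lyapunov function.

\subsection{Preliminary settings}\label{sec:prelim}

The starting point $\x_0$ is arbitrary. The first scalar $\alpha_0$ is any number in $[\mu,L]$, for instance $\g_0^{\T}A\g_0/\g_0^{\T}\g_0$. If a gradient vanishes, the method stops and all later gradients are taken to be zero. Write
\[
\alo_k=\alpha_k^{BB1},\qquad \ahi_k=\alpha_k^{BB2},\qquad \|\mathbf v\|_A=(\mathbf v^{\T}A\mathbf v)^{1/2},\qquad \nu_k=\|\g_k\|_A .
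\]
Every $\alpha_k$ lies in $[\mu,L]$, and so $\nu_{k+1}\le\kappa\nu_k$.

The rule has three constants $\ell,r,\beta$, which satisfy
\begin{equation}\label{eq:general}
1<\beta\le\tfrac32,\qquad 0<\beta\ell<1,\qquad \beta<r<2 .
\end{equation}
For the RBB method we take
\begin{equation}\label{eq:constants}
\ell=\frac14,\qquad r=\frac75,\qquad \beta=\frac{36}{35}.
\end{equation}
For $j\in\mathbb Z$ let $t_j=\beta^j$. We call $[t_j,t_{j+1})$ the $j$th \emph{band} and denote by $P_j$ the spectral projector of $A$ for this interval. Put
\[
\varphi(u)=\max\{1-u,\ \beta u-1\}\quad(u\ge0),\qquad \delta=\min\varphi=\frac{\beta-1}{\beta+1}.
\]
For $\lambda$ in the $j$th band we have $|1-\lambda/\alpha|\le\varphi(t_j/\alpha)$. Define the \emph{envelope}
\begin{equation}\label{eq:envelope}
w_0(j)=\nu_0,\qquad w_{k+1}(j)=\min\big\{\varphi(t_j/\alpha_k)\,w_k(j),\ \nu_{k+1}\big\}.
\end{equation}
By \eqref{eq:iteration} and induction,
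\begin{equation}\label{eq:sandwich}
\|P_j\g_k\|_A\le w_k(j)\le\nu_k ,
\end{equation}
and $w_k(j)>0$ as long as $\g_k\ne\mathbf 0$. Since $\nu_{k-1}=\alpha_{k-1}(\s_{k-1}^{\T}\y_{k-1})^{1/2}$, the envelope $w_{k-1}$ is available at iteration $k$.

\begin{definition}[Envelope rule]\label{def:rule}
At iteration $k\ge1$ let
\[
J_k=\{j\in\mathbb Z:\ \ell\,\alo_k\le t_j,\ \ t_{j+1}<r\,\ahi_k\},
\]
and let $j_k$ be any maximizer of $w_{k-1}(j)^2/t_j$ over $J_k$. Set
\begin{equation}\label{eq:rule}
\alpha_k=\max\Big\{\alo_k,\ \frac{t_{j_k+1}}{r}\Big\},\qquad
\tau_k=\begin{cases}0,&\alpha_k=\alo_k,\\[2pt]
\dfrac{\alpha_k-\alo_k}{\alo_k(\ahi_k-\alpha_k)},&\alpha_k>\alo_k .\end{cases}
\end{equation}
\end{definition}

Lemma \ref{lem:window} below shows that $J_k\neq\emptyset$. If $\alpha_k>\alo_k$, then $\alpha_k<\ahi_k$ by the definition of $J_k$, so $\tau_k\in[0,\infty)$. The quotient in \eqref{eq:RBB} equals $\alo_k(1+\tau_k\ahi_k)/(1+\tau_k\alo_k)$, and substituting $\tau_k$ gives the $\alpha_k$ of \eqref{eq:rule}. Hence the rule defines an RBB method. Since $\ell\le r/\beta$, it also ensures
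\begin{equation}\label{eq:match}
\ell\le t_{j_k}/\alpha_k\le r/\beta .
\end{equation}

\begin{lemma}\label{lem:window}
With the constants \eqref{eq:constants} and $\eta=2/245$,
\begin{equation}\label{eq:window}
\sum_{j\in J_k}\|P_j\g_{k-1}\|_A^2\ge\eta\,\nu_{k-1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be a random eigenvalue of $A$, drawn with probability proportional to the squared $A$-norm of the corresponding component of $\g_{k-1}$. Then
\begin{equation}\label{eq:means}
\mathbb E X=\ahi_k,\qquad \mathbb E X^{-1}=1/\alo_k .
\end{equation}
The bands indexed by $J_k$ cover $[\beta\ell\alo_k,\ r\ahi_k/\beta)$. By Markov's inequality for $X^{-1}$ and for $X$, the probability of the complement is at most $\beta\ell+\beta/r=243/245$.
\end{proof}

The next lemma absorbs the delay in the step size.

\begin{lemma}\label{lem:delay}
Let $1<\beta\le3/2$, $\alpha_k\in[\mu,L]$, $K\ge1$ and $j>i$.
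\begin{enumerate}
\item[(a)] If $\nu_k\le Kw_k(i)$, then $\nu_{k+1}\le(\kappa/\delta)Kw_{k+1}(i)$.
\item[(b)] If $w_k(j)\le Kw_k(i)$, then $w_{k+1}(j)\le4^{j-i}Kw_{k+1}(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear if $w_{k+1}(i)=\nu_{k+1}$. Otherwise $w_{k+1}(i)=\varphi(t_i/\alpha_k)w_k(i)$. Then (a) follows from $\varphi\ge\delta$ and $\nu_{k+1}\le\kappa\nu_k$. For (b), note that $1-\beta u\le\varphi(u)$ and
\[
\beta^2u-1=\beta(\beta u-1)+(\beta+1)\delta\le(2\beta+1)\varphi(u).
\]
Thus $\varphi(\beta u)\le4\varphi(u)$, and $\varphi(t_j/\alpha_k)\le4^{j-i}\varphi(t_i/\alpha_k)$.
\end{proof}

\begin{lemma}\label{lem:large}
Assume \eqref{eq:general}, and assume \eqref{eq:window} for some $\eta\in(0,1]$. Put
\begin{equation}\label{eq:B}
D=\big(\eta(\beta-1)\big)^{-1/2},\qquad B=\log\big(D(\kappa/\delta)^2\sqrt{r\kappa/\ell}\,\big),\qquad B'=\log(20D).
\end{equation}
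If $k\ge1$ and $i=j_k$, then
\[
\nu_{k+1}\le e^{B}w_{k+1}(i),\qquad w_{k+1}(j)\le e^{B'(j-i)}w_{k+1}(i)\quad\text{for all }j>i .
\]
\end{lemma}

\begin{proof}
Let $q=1+\max J_k$. By \eqref{eq:window}, \eqref{eq:sandwich} and the choice of $i$,
\[
\eta\nu_{k-1}^2\le\sum_{j\in J_k}w_{k-1}(j)^2\le w_{k-1}(i)^2\sum_{j<q}\frac{t_j}{t_i}=\frac{t_q}{(\beta-1)t_i}\,w_{k-1}(i)^2 .
\]
Hence
\begin{equation}\label{eq:level}
\nu_{k-1}\le D\beta^{(q-i)/2}w_{k-1}(i)\le D\sqrt{r\kappa/\ell}\;w_{k-1}(i).
\end{equation}
Moreover, $w_{k-1}(j)\le D\beta^{(j-i)/2}w_{k-1}(i)$ for every $j>i$. For $j<q$ this follows from the choice of $i$, and for $j\ge q$ from $w_{k-1}(j)\le\nu_{k-1}$ and \eqref{eq:level}. Now apply each part of Lemma \ref{lem:delay} twice, and use $D\ge1$ and $16\sqrt\beta\le20$.
\end{proof}

\subsection{Properties of the interpolated multiplier}\label{sec:interp}

Let $\psi=\log\varphi$ and $u_*=2/(1+\beta)$. On $[0,u_*]$ the function $\psi(u)=\log(1-u)$ is concave and decreasing. On $[u_*,\infty)$ the function $\psi(u)=\log(\beta u-1)$ is concave and increasing. For $0<p<1$ write
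\[
\I_p(F)=p(1-p)\int_0^\infty F(u)\,u^{-1-p}\,du .
\]
Direct integration gives, for $c>0$,
\begin{equation}\label{eq:scaling}
\I_p\big(F(\cdot/c)\big)=c^{-p}\I_p(F),\qquad \I_p(\min\{u,1\})=1,\qquad \I_p(\log^+u)=\frac{1-p}{p}.
\end{equation}

\begin{definition}
A finite set $S\subset(0,\infty)$ is \emph{matched} if it meets $[\ell,r/\beta]$. We denote by $F_S$ the continuous function on $[0,\infty)$ that equals $\psi$ on $\{0\}\cup S$, is affine between consecutive points of this set, and is constant on $[\max S,\infty)$.
\end{definition}

The exponent $2/3$ comes from the following inequality.

\begin{lemma}\label{lem:interp}
With the constants \eqref{eq:constants}, every matched set $S$ and every $U\ge\max(S\cup\{1\})$ satisfy
\[
\I_{2/3}(F_S)\le-\tfrac12U^{-2/3}.
\]
\end{lemma}

\begin{proof}
Fix $u^\circ\in S\cap[\ell,r/\beta]$. In each of two cases we construct a number $u_0>1$ and a continuous, piecewise smooth function $G\ge F_S$ with $G(0)=0$ and $G'(u)=\beta/(\beta u-1)$ for $u>u_0$. Then $F_S(u)=F_S(\min\{u,U\})\le G(\min\{u,U\})$, and integration by parts gives
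\[
\I_{2/3}(F_S)\le\Phi(U):=\frac13\int_0^UG'(u)\,u^{-2/3}\,du .
\]
For $U\ge u_0$, expanding $G'$ in a geometric series yields
\[
\Phi(\infty)-\Phi(U)=U^{-2/3}\,T\Big(\frac1{\beta U}\Big),\qquad T(z)=\sum_{i\ge0}\frac{z^i}{3i+2}\ge\frac12 .
\]
It therefore suffices to check that $\Phi(\infty)\le0$ and that $\Phi(U)\le-\frac12U^{-2/3}$ on $[1,u_0]$.

\smallskip
\emph{Case 1: $u^\circ\le u_*$.} Take $u_0=7/2$ and $\sigma=\psi'(u_0)=36/91$. Let $G=\psi$ on $[0,1/4]$ and $G'=\sigma$ on $(1/4,u_0)$. Then $G$ is concave and increasing on $[1/4,\infty)$, and
\[
G(u_0)=\log\tfrac34+\tfrac97>0.99>\log\tfrac{13}5=\psi(u_0).
\]
It follows that $G\ge\psi$ everywhere. Indeed, $\psi$ decreases on $[1/4,u_*]$; on $[u_*,u_0]$ the function $G$ lies above the tangent to $\psi$ at $u_0$; and $G-\psi$ is constant beyond $u_0$. On $[0,u^\circ]$, concavity of $\psi$ gives $F_S\le\psi\le G$. On $[u^\circ,\infty)$, concavity and monotonicity of $G$ give $F_S\le G$.

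Let $x=4^{-1/3}>0.62$. We have $\int_0^x(1-s^3)^{-1}ds\ge x(1+\frac1{16}+\frac1{112})=\frac{15}{14}x$. Hence, for $1\le U\le u_0$,
\[
\Phi(U)=-\int_0^x\frac{ds}{1-s^3}+\sigma(U^{1/3}-x)<-0.9+\sigma U^{1/3}.
\]
Since $\sigma u_0=\frac{18}{13}$, $T(\frac5{18})\le\frac12+\frac15\cdot\frac5{13}$ and $u_0^{-2/3}<0.44$,
\[
\Phi(\infty)<-0.9+u_0^{-2/3}\Big(\sigma u_0+T\big(\tfrac5{18}\big)\Big)<-0.9+0.44\cdot\tfrac{51}{26}<0 .
\]
On $[1,u_0]$ the expression $\Phi(U)+\frac12U^{-2/3}$ is a convex function of $U^{1/3}$. It is negative at $U=1$ because $\sigma<0.4$, and at $U=u_0$ because $\Phi(\infty)<0$. So it is negative on the whole interval.

\smallskip
\emph{Case 2: $u^\circ>u_*$.} Take $u_0=r/\beta=49/36$ and $\sigma=u_0^{-1}\log\frac52\in(\frac12,1)$, so that $\psi(u_0)=-\sigma u_0$. Let $G(u)=-\sigma u$ on $[0,u_0]$ and $G=\psi$ beyond $u_0$. We have $\psi(u)\le-u\le G(u)$ on $[0,u_*]$ and $\psi(u)\le\psi(u_0)\le G(u)$ on $[u_*,u_0]$. Since $G$ is linear on $[0,u^\circ]$, we get $F_S\le G$ there. On $[u^\circ,\infty)$ the function $\psi$ is concave and increasing, so $F_S\le\psi\le G$.

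For $1\le U\le u_0$ we have $\Phi(U)=-\sigma U^{1/3}\le-\frac12U^{-2/3}$. Finally,
\[
T\big(\tfrac57\big)\le\frac12+\frac17+\frac18\cdot\frac{(5/7)^2}{1-5/7}=\frac{97}{112}<0.87<\log\frac52 ,
\]
so $\Phi(\infty)=u_0^{-2/3}\big(T(\frac57)-\log\frac52\big)<0$.
\end{proof}

\subsection{Convergence rate in arbitrary dimension}\label{sec:rate}

We state the Lyapunov argument for general constants, because Section \ref{sec:m} uses it again. Apart from \eqref{eq:window}, the only property of $\alo_k$ and $\ahi_k$ needed here and in Lemma \ref{lem:large} is $\mu\le\alo_k\le\ahi_k\le L$.

\begin{proposition}\label{prop:lyapunov}
Let $\alpha_k$, $k\ge1$, be given by the envelope rule with constants satisfying \eqref{eq:general}. Suppose that \eqref{eq:window} holds at every iteration with the same $\eta\in(0,1]$. Suppose also that, for some $p\in(0,1)$ and $u_1\ge r/\beta$,
\begin{equation}\label{eq:hyp}
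\I_p(F_S)\le-\tfrac12U^{-p}\qquad\text{for all matched $S$ and all }U\ge\max(S\cup\{u_1\}).
\end{equation}
Then $\|\g_k\|_2\le e^{M-\gamma k}\|\g_0\|_2$ for all $k\ge0$, where, with $B$ and $B'$ from \eqref{eq:B},
\[
\gamma=\frac12\Big(\frac{\ell}{u_1\kappa}\Big)^p,\qquad M=1+\frac32\log\kappa+B+\bar R,\qquad
\bar R=\frac{B}{1-\beta^{-p}}+\frac{B'\log(r\kappa/\ell)}{\log\beta}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the Lyapunov function.} Let $a=\ell\mu$ and $\J=\{j:\ a\le t_j\le rL/\beta\}$. This finite set contains every $J_k$. Let $\omega$ be the probability measure with an atom of mass $p$ at $a$ and with density $p(1-p)a^pt^{-1-p}$ on $(a,\infty)$. The atom is chosen so that
\begin{equation}\label{eq:omega}
\int F\,d\omega=a^p\,\I_p(F)
\end{equation}
for every bounded continuous $F$ that is linear on $[0,a]$ with $F(0)=0$.

For a nonempty set $E\subset\J$ and $v\in\mathbb R^{\J}$, let $v_E(t)$ be the piecewise affine interpolant of the points $(t_j,v(j))$, $j\in E$, extended as a constant to the left of the first point and to the right of the last. Define
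\[
\Lambda_E(v)=\int v_E\,d\omega,\qquad R(E)=B\sum_{j\in E}\Big(\frac a{t_j}\Big)^p+B'(\max\J-\min E).
\]
Then $\Lambda_E(v)$ is a convex combination of the numbers $v(j)$, $j\in E$, with weights independent of $v$. Also $0\le R(E)\le\bar R$. For $\g_k\ne\mathbf 0$ put
\[
V_k=\max_{\emptyset\ne E\subset\J}\big\{\Lambda_E(\log w_k)+R(E)\big\}.
\]
By \eqref{eq:sandwich}, and by Lemma \ref{lem:large} with the choice $E=\{j_{k-1}\}$,
\begin{equation}\label{eq:Vbounds}
V_k\le\log\nu_k+\bar R\quad(k\ge0),\qquad V_k\ge\log\nu_k-B\quad(k\ge2).
\end{equation}

\emph{Step 2: some maximizing set for $V_{k+1}$ contains $j_k$.} Let $k\ge1$, $\g_{k+1}\ne\mathbf 0$, $v=\log w_{k+1}$ and $i=j_k$. Take a nonempty $E$ with $i\notin E$, and put $E'=E\cup\{i\}$. Then
\[
v_{E'}-v_E=\big(v(i)-v_E(t_i)\big)\chi ,
\]
where $\chi$ is the interpolant on $E'$ of the vector that equals $1$ at $i$ and $0$ elsewhere.

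If $i>\min E$, then $0\le\chi(t)\le\min\{t/t_i,1\}$, so $\int\chi\,d\omega\le(a/t_i)^p$ by \eqref{eq:scaling} and \eqref{eq:omega}. Lemma \ref{lem:large} gives $v_E(t_i)\le\log\nu_{k+1}\le v(i)+B$. Therefore
\[
\Lambda_E(v)-\Lambda_{E'}(v)\le B(a/t_i)^p=R(E')-R(E).
\]
If $i<\min E$, then $0\le\chi\le1$, and Lemma \ref{lem:large} gives $v_E(t_i)=v(\min E)\le v(i)+B'(\min E-i)$. Therefore
\[
\Lambda_E(v)-\Lambda_{E'}(v)\le B'(\min E-i)\le R(E')-R(E).
\]
In both cases, adding $i$ to $E$ does not decrease $\Lambda_E(v)+R(E)$.

\emph{Step 3: descent.} Let $E\ni j_k$ be a maximizing set for $V_{k+1}$, and put $z(j)=\psi(t_j/\alpha_k)$. By \eqref{eq:envelope}, $\log w_{k+1}\le\log w_k+z$, and hence
\[
V_{k+1}\le\Lambda_E(\log w_k)+R(E)+\Lambda_E(z)\le V_k+\Lambda_E(z).
\]
The set $S=\{t_j/\alpha_k:j\in E\}$ is matched by \eqref{eq:match}. For $t\ge t_{\min E}$ we have $z_E(t)=F_S(t/\alpha_k)$. Since $0<\min S\le r/\beta$ and $r<2$, we have $\psi(\min S)<0$. So for $t<t_{\min E}$ we have $z_E(t)=\psi(\min S)\le F_S(t/\alpha_k)$. The function $F_S(\cdot/\alpha_k)$ is linear on $[0,a]$, and $U=u_1L/\alpha_k$ is at least $\max(S\cup\{u_1\})$. Thus \eqref{eq:omega}, \eqref{eq:scaling} and \eqref{eq:hyp} give
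\[
\Lambda_E(z)\le\Big(\frac a{\alpha_k}\Big)^p\I_p(F_S)\le-\frac12\Big(\frac a{\alpha_kU}\Big)^p=-\gamma .
\]
This proves $V_{k+1}\le V_k-\gamma$ for $k\ge1$.

\emph{Step 4: conclusion.} Summing and using \eqref{eq:Vbounds}, we obtain $\nu_k\le e^{B+\bar R-(k-1)\gamma}\nu_1$ for $k\ge2$. This is trivially true for $k=1$ and whenever $\g_k=\mathbf 0$. It remains to use $\nu_1\le\kappa\nu_0$, $\gamma\le1$ and $\sqrt\mu\,\|\g_k\|_2\le\nu_k\le\sqrt L\,\|\g_k\|_2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every problem \eqref{eq:problem}, every $\x_0$ and every $\alpha_0\in[\mu,L]$, the RBB method with the envelope rule and the constants \eqref{eq:constants} satisfies
\[
\|\g_k\|_2\le(2\kappa)^C\exp\Big(-\frac{k}{7\kappa^{2/3}}\Big)\|\g_0\|_2\qquad\text{for all }k\ge0 .
\]
In particular, $\|\g_k\|_2\le\epsilon\|\g_0\|_2$ whenever $k\ge7\kappa^{2/3}\big(\log(1/\epsilon)+C\log(2\kappa)\big)$.
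\end{theorem}

\begin{proof}
By Lemmas \ref{lem:window} and \ref{lem:interp}, Proposition \ref{prop:lyapunov} applies with $\eta=2/245$, $p=2/3$ and $u_1=49/36$. It gives $\gamma=\frac12(9/49)^{2/3}\kappa^{-2/3}\ge\frac17\kappa^{-2/3}$. The numbers $D$, $\delta$ and $B'$ are absolute constants, and $B=O(\log(2\kappa))$. Hence $M\le C\log(2\kappa)$.
\end{proof}

\subsection{Special cases and arbitrary parameters}\label{sec:special}

We first recall why the usual parameter choices cannot satisfy Theorem \ref{thm:main}. The example is the balanced two-dimensional orbit of \cite{LiSun,YY}. Let $A=\operatorname{diag}(\mu,L)$ and $\alpha_*=(\mu+L)/2$. Suppose that a rule returns one fixed value $\tau_*$ whenever all earlier scalars equal $\alpha_*$. This holds for a constant parameter. It also holds for the two schemes of \cite{Xu},
\[
\tau_k=\alpha_{k-1}/\alpha_{k-2}\qquad\text{and}\qquad\tau_k=\alpha_{k-1}^2/\alpha_{k-2}.
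\]
Initialize the scalars at $\alpha_*$, and choose $\g_0\neq\mathbf 0$ with
\[
(1+\tau_*\mu)(\g_0^{(1)})^2=(1+\tau_*L)(\g_0^{(2)})^2 .
\]
For a gradient with this balance, \eqref{eq:RBB} returns $\alpha_*$. A step with $\alpha_*$ multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$ and so preserves the balance. Therefore $\|\g_k\|_2=(\frac{\kappa-1}{\kappa+1})^k\|\g_0\|_2$ for all $k$. Theorem \ref{thm:main} covers these same initial data.

No parameter sequence has a worse factor. For constant $\tau_k$ the next statement is in \cite{YY}, and its last step is the endpoint inequality \cite[Lemma 3]{YY}.

\begin{proposition}\label{prop:any}
For every sequence $\tau_k\ge0$, the RBB method satisfies $\limsup_{k\to\infty}\|\g_k\|_2^{1/k}\le\frac{\kappa-1}{\kappa+1}$.
\end{proposition}

\begin{proof}
We may assume that no gradient vanishes. Fix any $\beta\in(1,3/2]$ and form the envelope \eqref{eq:envelope}, now only for the analysis. Let $\J_0$ index the finitely many bands that contain an eigenvalue. By \eqref{eq:means} and $\mu\le X\le L$, each of the events $X\le\beta\alo_k$ and $X\ge\ahi_k/\beta$ has probability at least $(1-1/\beta)/\kappa$. By \eqref{eq:sandwich} and two applications of Lemma \ref{lem:delay}(a), there are a constant $B_0\ge0$ independent of $k\ge1$ and indices $i_-,i_+\in\J_0$ with
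\[
t_{i_-}\le\beta\alpha_k,\qquad t_{i_+}\ge\alpha_k/\beta^2,\qquad \nu_{k+1}\le e^{B_0}w_{k+1}(i_\pm).
\]
Put $V_k^\pm=\max_{j\in\J_0}\{\log w_k(j)\pm B_0j\}$. The last inequality and \eqref{eq:sandwich} show that $V_k^\pm-\log\nu_k$ is bounded. They also show that $V_{k+1}^-$ is attained at some $j\le i_-$, and $V_{k+1}^+$ at some $j\ge i_+$. Since $\mu/\beta<t_j\le L$ on $\J_0$, we get $V_{k+1}^\pm\le V_k^\pm+\log\rho_\pm(\alpha_k)$, where
\[
\rho_-(\alpha)=\max\Big\{1-\frac{\mu}{\beta\alpha},\ \beta^2-1\Big\},\qquad
\rho_+(\alpha)=\max\Big\{\frac{\beta L}{\alpha}-1,\ 1-\beta^{-2}\Big\}.
\]
With $\theta=L/(\mu+L)$ it follows that $\limsup_k\nu_k^{1/k}\le\max_{\alpha\in[\mu,L]}\rho_-(\alpha)^\theta\rho_+(\alpha)^{1-\theta}$. As $\beta\downarrow1$, the function being maximized converges uniformly to
\[
\Big(1-\frac\mu\alpha\Big)^\theta\Big(\frac L\alpha-1\Big)^{1-\theta}\le\theta\Big(1-\frac\mu\alpha\Big)+(1-\theta)\Big(\frac L\alpha-1\Big)=\frac{\kappa-1}{\kappa+1}.\qedhere
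\]
\end{proof}

The convergence factor of the envelope rule is therefore at most
\[
\min\Big\{\frac{\kappa-1}{\kappa+1},\ \exp\Big(-\frac1{7\kappa^{2/3}}\Big)\Big\}.
\]
The second entry is the smaller one as soon as $\kappa-1>14\kappa^{2/3}$, in particular for all $\kappa\ge3000$.

\section{Extension to RBB-like methods}\label{sec:m}

For an integer $m\ge1$, the RBB-like method of \cite[Section 3]{Xu} can be written as
\begin{equation}\label{eq:RBBm}
\alpha_k=\frac{c_1+\tau_kc_{m+1}}{c_0+\tau_kc_m},\qquad c_i=\g_{k-1}^{\T}A^i\g_{k-1},\qquad\tau_k\ge0 .
\end{equation}
In this section $\alo_k=c_1/c_0$ and $\ahi_k=c_{m+1}/c_m$. The ratios $c_{i+1}/c_i$ are nondecreasing by the Cauchy-Schwarz inequality, so $\mu\le\alo_k\le\ahi_k\le L$. We choose $\alpha_k$ as in Definition \ref{def:rule}. It has the form \eqref{eq:RBBm}, with $\tau_k=0$ if $\alpha_k=\alo_k$ and with $\tau_k=c_0(\alpha_k-\alo_k)/\big(c_m(\ahi_k-\alpha_k)\big)$ otherwise. For $m\ge48$ we use the constants
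\begin{equation}\label{eq:constantsm}
h=\frac2m\le\frac1{24},\qquad\ell=1-2h,\qquad r=1+2h,\qquad\beta=1+h^2,
\end{equation}
which satisfy \eqref{eq:general}. We verify the two hypotheses of Proposition \ref{prop:lyapunov}.

\begin{lemma}\label{lem:windowm}
With the constants \eqref{eq:constantsm}, inequality \eqref{eq:window} holds with $\eta=h/(5\kappa^{m+2})$.
\end{lemma}

\begin{proof}
Draw an eigenvalue $\lambda$ with probability proportional to the squared Euclidean norm of the corresponding component of $\g_{k-1}$, and put $Y=\lambda/\alo_k\le\kappa$. Let $K=\ahi_k/\alo_k\in[1,\kappa]$ and $Z=K^{m/2}$. Bernoulli's inequality gives $Z\ge1+(K-1)/h$. By the definitions of $\alo_k$ and $\ahi_k$, the polynomial
\[
Q(y)=Z(y-1)+y^m(K-y)
\]
satisfies $\mathbb E\,Q(Y)=0$.

If $0<y\le1-h$, then $K-y\le Z(1-y)$ and $y^m\le e^{-2}<\frac12$, so $Q(y)\le-Zh/2$. If $y\ge(1+h)K$, then $y-1\le Z(y-K)$ and $y^m\ge(1+h)^mZ^2\ge3Z^2$, so $Q(y)\le-2Z(y-1)\le-Zh/2$. On all of $(0,\kappa]$ we have $Q\le2Z\kappa^{m+1}$. Hence the probability $\pi_0$ of the event $1-h<Y<(1+h)K$ satisfies
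\[
0\le2\kappa^{m+1}\pi_0-(1-\pi_0)h/2,\qquad\text{and so}\qquad\pi_0\ge h/(5\kappa^{m+1}).
\]
Since $\beta\ell\le1-h$ and $r/\beta\ge1+h$, on this event $\lambda$ lies in a band indexed by $J_k$. Passing from squared Euclidean norms to squared $A$-norms loses at most a factor $\kappa$.
\end{proof}

\begin{lemma}\label{lem:interpm}
With the constants \eqref{eq:constantsm}, condition \eqref{eq:hyp} holds with $p=\frac12+3h$ and $u_1=2$.
\end{lemma}

\begin{proof}
Let $d=8h\le1/3$ and $G=\log\max\{\varphi,d\}$. We first show that $F_S\le G$ for every matched $S$. Fix $u^\circ\in S\cap[\ell,r/\beta]$, and note that
\[
\psi(\ell)=\psi(r/\beta)=\log(2h)<\log d-\tfrac54 .
\]

Suppose $u^\circ\le u_*$. On $[\ell,\infty)$, let $H$ equal $\psi$ to the right of $(1+d)/\beta$, and continue it to the left by the tangent at that point. Then $H$ is concave and increasing, and $H(\ell)=\log d-1-(1-\beta\ell)/d\ge\log d-\frac54$. Hence $\psi\le H\le G$ on $[\ell,\infty)$. This gives $F_S\le H\le G$ on $[u^\circ,\infty)$, while $F_S\le\psi\le G$ on $[0,u^\circ]$.

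Suppose $u^\circ>u_*$. On $[0,r/\beta]$, let $H$ equal $\psi$ to the left of $1-d$, and continue it to the right by the tangent at that point. Then $H$ is concave and decreasing, and $H(r/\beta)\ge\log d-1-(r-1)/d=\log d-\frac54$. Hence $\psi\le H\le G$ on $[0,r/\beta]$. This gives $F_S\le H\le G$ on $[0,u^\circ]$, while $F_S\le\psi\le G$ on $[u^\circ,\infty)$.

Next we show that $\I_p(G)\le0$. With $z=\max\{|1-u|,d\}$ we have $\max\{\varphi(u),d\}\le z+h^2u$. From $z\ge8h$ and $u\le1+z$ we get $h^2u/z\le h\min\{u,1\}$. Therefore
\[
G(u)\le\log|1-u|+\log^+\frac{d}{|1-u|}+h\min\{u,1\}.
\]
Apply $\I_p$ to the three terms. By the classical integral $\int_0^\infty u^{-1-p}\log|1-u|\,du=\frac\pi p\cot(\pi p)$, valid for $0<p<1$, and by $p\le5/8$, the first term contributes
\[
-(1-p)\pi\tan(3\pi h)\le-\tfrac98\pi^2h<-11h .
\]
The second term vanishes for $u<2/3$ and has Lebesgue integral $2d$, so it contributes at most $\frac14\cdot\frac94\cdot2d=9h$. The third contributes $h$. Thus $\I_p(G)\le0$.

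Finally, let $U\ge\max(S\cup\{2\})$. For $u\ge U$ we have $G(u)-G(U)=\log\frac{\beta u-1}{\beta U-1}\ge\log\frac uU$. Hence $F_S(u)\le G(\min\{u,U\})\le G(u)-\log^+(u/U)$ for all $u$, and \eqref{eq:scaling} gives $\I_p(F_S)\le-\frac{1-p}{p}U^{-p}\le-\frac12U^{-p}$.
\end{proof}

\begin{theorem}\label{thm:m}
There is an absolute constant $C$ such that, for every integer $m\ge48$, every problem \eqref{eq:problem}, every $\x_0$ and every $\alpha_0\in[\mu,L]$, the method \eqref{eq:RBBm} with the envelope rule and the constants \eqref{eq:constantsm} satisfies
\[
\|\g_k\|_2\le\exp\Big(Cm^3\log^2(2\kappa)-\frac{k}{4\kappa^{1/2+6/m}}\Big)\|\g_0\|_2\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:lyapunov} with Lemmas \ref{lem:windowm} and \ref{lem:interpm}. Here $p=\frac12+\frac6m$ and $\gamma\ge\frac12(11/24)^{5/8}\kappa^{-p}\ge\frac14\kappa^{-p}$. Both $B$ and $B'$ are $O(m\log(2\kappa))$, and both $1/\log\beta$ and $1/(1-\beta^{-p})$ are $O(m^2)$. Hence $M=O(m^3\log^2(2\kappa))$.
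\end{proof}

For $m=\max\{48,\lceil\log\kappa\rceil\}$ we have $\kappa^{6/m}\le e^6$, and the iteration count becomes
\[
O\big(\sqrt\kappa\,(\log(1/\epsilon)+\log^5(2\kappa))\big).
\]
The order $\sqrt\kappa\log(1/\epsilon)$ is optimal, since no dimension-independent estimate for a method of the form \eqref{eq:iteration} can have a factor below $(\sqrt\kappa-1)/(\sqrt\kappa+1)$; see \cite[Section 2.1.4]{Nesterov}. Unlike Theorem \ref{thm:main}, this result has an extra cost per iteration: evaluating \eqref{eq:RBBm} takes $O(m)$ matrix-vector products.

\section{Selecting the regularization parameter}\label{sec:parameter}

We return to the RBB method \eqref{eq:RBB}. The envelope rule uses only the three inner products that already occur there. The numbers $\mu$, $L$ and the function $V_k$ appear only in the analysis.

Although \eqref{eq:envelope} is written for all $j\in\mathbb Z$, only the $O(\log(2\kappa))$ indices in $\J$ can ever enter a set $J_k$. One may store the scalars $\alpha_i$ and $\nu_i$, compute $w_{k-1}(j)$ from \eqref{eq:envelope} the first time $j$ is needed, and update it from then on. Over $k$ iterations this adds $O(k\log(2\kappa))$ scalar operations and $O(k+\log(2\kappa))$ stored numbers, independently of $n$.

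The proof uses the value of $\alpha_k$ only through \eqref{eq:match} and $\alpha_k\in[\mu,L]$. Once $j_k$ has been selected, Theorem \ref{thm:main} therefore holds for every $\tau_k\ge0$ whose scalar \eqref{eq:RBB} lies in
\[
\big[\tfrac{36}{49}\,t_{j_k},\ 4\,t_{j_k}\big].
\]
So the rule can also serve as a safeguard for any other scheme, including those of \cite{Xu}: accept the proposed parameter if its scalar lies in this interval, and use \eqref{eq:rule} otherwise.

All our results are worst-case bounds in exact arithmetic. The constant $C$ produced by the proof is large, and we report no numerical experiments. We do not claim that $2/3$ is the best exponent. It remains open whether some rule with $\alpha_k\in[\alpha_k^{BB1},\alpha_k^{BB2}]$ attains the exponent $1/2$.

\end{document}
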